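# Noise-free on-line regression by the Aggregating Algorithm with an arbitrary prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Aggregating Algorithm with a Gaussian prior has asymptotically optimal regret in on-line linear regression, but on noise-free data its guarantees are much weaker than those of Gradient Descent and Exponentiated Gradient. Vovk suggested that another prior might repair this. We determine how much can be gained.

Let the responses be an exact linear function of $n$-dimensional signals, with weights in the unit $L_p$-ball, $1\le p\le2$, and signals in the dual unit ball. Fix a learning rate in $(1/8,1/2]$. For every prior on the linear functions and every perfect substitution function, the worst-case cumulative square loss over sequences of unrestricted length is at least of order $n^{2/(2+p)}$. An exponential-power prior attains this order. The threshold $1/8$ is exact if the substitution may depend on the past data. For the unclipped posterior mean with a fixed learning rate in $(0,1/2]$ and $p=1$, the best prior gives loss of order $\sqrt n$, to within a factor of $\sqrt{\ln n}$.

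## 1 Introduction

### 1.1 Problem

When a Bayesian procedure performs badly, one usually suspects the prior. There are so many priors that it is hard to rule out a better one, and negative results tend to concern particular families. This paper studies the following question for on-line regression: **how well can a mixture of linear functions predict noise-free data if its prior is chosen in the best possible way?**

The question comes from Vovk [17], Subsection 5.1. His algorithm AAR is the Aggregating Algorithm (AA) with a Gaussian prior, and its regret $n\ln T+O(1)$ has the optimal leading coefficient. Gradient Descent and Exponentiated Gradient have other merits: their loss on noise-free data is bounded, and depends on $n$ at most logarithmically. Vovk asks whether these advantages can be combined, and proposes trying the AA with a different prior.

### 1.2 Aggregating Algorithm

Fix $n\ge3$ and $p\in[1,2]$, and let $1/p+1/q=1$. At trial $t$ Nature announces a signal $x_t\in\mathbb R^n$ with $\|x_t\|_q\le1$, Statistician predicts $\gamma_t\in\mathbb R$, and Nature announces a response $y_t\in[-1,1]$. The cumulative losses of a deterministic strategy $\mathcal S$ and of an expert $u\in\mathbb R^n$ are

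$$L_T(\mathcal S)=\sum_{t=1}^T(y_t-\gamma_t)^2,\qquad L_T(u)=\sum_{t=1}^T(y_t-u\cdot x_t)^2.$$

Fix a learning rate $\eta\in(0,1/2]$; these are the rates at which the game is mixable. A prior $P$ on $\mathbb R^n$ defines the posteriors $P_t(du)\propto e^{-\eta L_t(u)}P(du)$ and the generalized predictions

$$g_t(z)=-\frac1\eta\ln\int e^{-\eta(z-u\cdot x_t)^2}P_{t-1}(du).$$

A *version* of $\mathrm{AA}(\eta,P)$ is any strategy that always satisfies

$$(z-\gamma_t)^2\le g_t(z),\qquad\forall z\in[-1,1].\tag{1}$$

This covers every perfect substitution function, and also lets the choice among the solutions of (1) depend on the past. The *standard version* predicts

$$\frac{g_t(-1)-g_t(1)}4\quad\text{clipped to }[-1,1].\tag{2}$$

It satisfies (1) by [17], Subsection 2.4.

Throughout, $c$ and $C$ are positive constants that depend at most on $\eta$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

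### 1.3 Noise-free regression

Call the data *noise-free* if $y_t=\theta\cdot x_t$ for all $t$ and some $\theta$ with $\|\theta\|_p\le1$. Let $M_p(\mathcal S)$ be the supremum of $L_T(\mathcal S)$ over all $T$ and all noise-free data. A single trial shows that $M_p(\mathcal S)\ge1$.

Any guarantee $L_T(\mathcal S)\le K_1L_T(\theta)+K_2$ for the unit ball must have $K_2\ge M_p(\mathcal S)$. Lower bounds on $M_p$ therefore limit all such guarantees.

The table gives the order of $M_p$ for fixed $\eta$. The entries without references are proved here.

| | $p=2$ | $p=1$ |
|---|---|---|
| Gradient Descent ($p=2$), Exponentiated Gradient ($p=1$) | $1$ [5] | $\ln n$ [13] |
| Unclipped posterior mean, best prior | $1$ [21] | between $\sqrt{n/\ln n}$ and $\sqrt{n\ln n}$ |
| AA with $1/8<\eta\le1/2$, best prior and version | $n^{1/2}$ | $n^{2/3}$ |

For comparison, take $p=1$, $\theta=(1,0,\dots,0)$, and the rows of a Hadamard matrix as signals. The AAR always predicts 0 and loses $n$. A change of prior thus helps, but leaves the AA far behind Exponentiated Gradient.

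### 1.4 This paper

Section 2 states the results and Section 3 proves them. Section 4 discusses earlier work and the sources of our tools. Section 5 describes the scope of the results.

## 2 Regression: results

### 2.1 Upper bounds

For $m\in[1,2]$ and $\beta>0$, let $P_{m,\beta}$ be the prior with density proportional to $\exp(-\beta\|u\|_m^m)$.

**Theorem 1** *Let $0<\eta\le1/2$ and $\beta=n^{2/(2+p)}$, and let $\mathcal S$ be the standard version of $\mathrm{AA}(\eta,P_{p,\beta})$. For all data (noise-free or not), all $T$ and all $\theta\in\mathbb R^n$,*

$$L_T(\mathcal S)\le C\left(L_T(\theta)+\beta\|\theta\|_p^p+\beta\right),\tag{3}$$

$$L_T(\mathcal S)\le L_T(\theta)+\frac\beta\eta\|\theta\|_p^p+\frac n{2\eta}\ln(T+1).\tag{4}$$

*In particular, $M_p(\mathcal S)\le Cn^{2/(2+p)}$.*

At $\eta=1/2$, inequality (4) keeps the AAR's optimal coefficient of $\ln T$. Inequality (3) cannot be obtained from the usual estimate $L_T(\mathcal S)\le\sum_tg_t(y_t)$, because this sum is unbounded even on noise-free data.

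### 2.2 Lower bounds

Our main result says that no prior does better. It assumes no symmetry, smoothness or moment conditions.

**Theorem 2** *Let $P$ be any probability distribution on $\mathbb R^n$. Suppose that either*

*(a) $1/8<\eta\le1/2$ and $\mathcal S$ is any version of $\mathrm{AA}(\eta,P)$, or*

*(b) $0<\eta\le1/2$ and $\mathcal S$ is the standard version.*

*Then $M_p(\mathcal S)\ge cn^{2/(2+p)}$.*

The proof has two parts. First, a small value of $M_p$ forces the posterior to stay spread out in most directions. Second, a spread-out posterior forces the AA to shrink its predictions, and on noise-free data shrinking is costly.

### 2.3 Comparisons with Ridge Regression and other posterior means

The coefficient $1/(2\eta)$ in (4) equals 4 at $\eta=1/8$. This is the factor separating the bounds for Ridge Regression and the AAR in [17], Subsection 3.4. Theorem 2(a) applies exactly when the coefficient is below 4, and its range cannot be extended.

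**Theorem 3** *Let $0<\eta\le1/8$. For every strategy $\mathcal S'$ and every $\epsilon>0$ there are a Gaussian prior $P$ and a history-dependent version $\mathcal S$ of $\mathrm{AA}(\eta,P)$ with $M_p(\mathcal S)\le M_p(\mathcal S')+\epsilon$.*

At these rates, then, (1) is no obstacle, and one should ask about specific prediction rules. The natural alternative to (2) is the posterior mean $\mathrm{PM}(\eta,P)$, which predicts $\int u\cdot x_t\,P_{t-1}(du)$ without clipping. With a Gaussian prior this is Ridge Regression, which can achieve $M_2\le2$ [21]. For $p=1$ no prior brings it close to Exponentiated Gradient.

**Theorem 4** *Let $0<\eta\le1/2$. With $P$ ranging over all priors with a finite first moment,*

$$c\sqrt{n/\ln n}\le\inf_PM_1(\mathrm{PM}(\eta,P))\le C\sqrt{n\ln n}.$$

## 3 Regression: proofs

### 3.1 Exponential-power priors

The prior $P_{m,\beta}$ is a Gaussian scale mixture [20]. That is, $u$ can be generated by drawing iid $\sigma_1,\dots,\sigma_n>0$ and then independent centred Gaussian $u_i$ with variances $\sigma_i/(2\eta)$. Since $\operatorname{Var}u_i=\beta^{-2/m}\Gamma(3/m)/\Gamma(1/m)\le2\beta^{-2/m}$, the prior mean of $\sigma_i$ is at most $1/a$, where $a=\beta^{2/m}/2$. Put

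$$\Sigma=\operatorname{diag}(\sigma),\qquad B_t=\sum_{j\le t}x_jx_j',\qquad H_t=x_t'(aI+B_{t-1})^{-1}x_t.$$

Fix a trial $t$. By Gaussian integration, the posterior density of $\sigma$ before this trial, relative to its prior, is proportional to $w(\sigma)e^{-\eta R(\sigma)}$, where

$$w(\sigma)=\det(I+\Sigma B_{t-1})^{-1/2},\qquad R(\sigma)=\min_u\left(L_{t-1}(u)+u'\Sigma^{-1}u\right).$$

Let $\mathbf E_t$ denote expectation under this posterior. Given $\sigma$ and the past, $u\cdot x_t$ is Gaussian with some mean $r$ and variance $h/(2\eta)$, where

$$h=x_t'(\Sigma^{-1}+B_{t-1})^{-1}x_t=\min_v\left((x_t-X'v)'\Sigma(x_t-X'v)+|v|^2\right)$$

and $X$ has rows $x_1',\dots,x_{t-1}'$. The second expression shows that $h$ is concave and nondecreasing in $\sigma$. With $s=(1+h)^{-1/2}$,

$$e^{-\eta g_t(z)}=\mathbf E_t\left[se^{-\eta s^2(z-r)^2}\right].\tag{5}$$

**Lemma 1** *For the prior $P_{m,\beta}$ and any data there are $\ell_t\ge0$ such that, for all $T$, $t$ and $\theta$,*

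$$\sum_{t\le T}\ell_t\le\eta L_T(\theta)+\beta\|\theta\|_m^m,\tag{6}$$

$$\eta g_t(y_t)\le\ell_t+\tfrac12\ln(1+H_t),\tag{7}$$

$$\mathbf E_t(1-s)\le\ell_t+H_t,\qquad\mathbf E_t\left[s\min(1,s^2(y_t-r)^2)\right]\le C\ell_t.\tag{8}$$

**Proof** We compare the data with the sequence that has the same signals and zero responses, marking the quantities for the latter by a superscript 0. Let $Z_t=\int e^{-\eta L_t}dP_{m,\beta}$ and define $\ell_t$ by

$$e^{-\ell_t}=\frac{Z_t/Z_{t-1}}{Z^0_t/Z^0_{t-1}}=\frac{e^{-\eta g_t(y_t)}}{\mathbf E_t^0s}.$$

We have $L_T(\theta+v)+L_T(\theta-v)=2L_T(\theta)+2v'B_Tv$. Since $m\le2$, we also have $\|\theta+v\|_m^m+\|\theta-v\|_m^m\le2\|\theta\|_m^m+2\|v\|_m^m$. Pair the points $\theta\pm v$ in the integral $Z_T$ and bound the arithmetic mean from below by the geometric mean. This gives $Z_T\ge e^{-\eta L_T(\theta)-\beta\|\theta\|_m^m}Z_T^0$, which is (6).

Next we use the FKG inequality [12]. It states that if a probability measure has a log-supermodular density with respect to a product measure on $(0,\infty)^n$, then any two bounded nondecreasing functions have nonnegative covariance. The measure defining $\mathbf E^0_t$ has density proportional to $w$. It is log-supermodular because, with the symmetric matrix $K=B_{t-1}(I+\Sigma B_{t-1})^{-1}$,

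$$\frac{\partial^2\ln w}{\partial\sigma_i\partial\sigma_j}=\tfrac12K_{ij}^2\ge0.$$

Since $e^{-\eta R}$ is nondecreasing and $s$ is nonincreasing, $\mathbf E_ts\le\mathbf E_t^0s$. By (5),

$$(\mathbf E_t^0s-\mathbf E_ts)+\mathbf E_t\left[s\left(1-e^{-\eta s^2(y_t-r)^2}\right)\right]=(1-e^{-\ell_t})\mathbf E^0_ts.$$

Both terms on the left are nonnegative. Hence $\ell_t\ge0$ and each term is at most $\ell_t$. The second term gives the second inequality in (8).

Finally, $w$ and $s$ are both nonincreasing, so the FKG inequality for the prior shows that $\mathbf E_t^0s$ is at least the prior mean of $s$. Jensen's inequality and the concavity and monotonicity of $h$ now give $\mathbf E_t^0s\ge(1+H_t)^{-1/2}\ge1-H_t$. This proves (7) and the first inequality in (8). ∎

### 3.2 Upper bounds I: Proof of Theorem 1

Take $m=p$. Since $|x_t|^2\le n^{2/p-1}$ and $\beta^{1+2/p}=n^{2/p}$,

$$H_t\le|x_t|^2/a\le2\beta/n\le2.$$

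Therefore $\sum_t\ln(1+H_t)=\ln\det(I+B_T/a)\le n\ln(1+2\beta T/n^2)\le n\ln(T+1)$. Together with (1), (6) and (7), this proves (4).

Put $Q_t=(aI+B_t)^{-1}$. The Schwarz inequality and the Sherman–Morrison formula give

$$H_t^2\le|x_t|^2|Q_{t-1}x_t|^2=|x_t|^2(1+H_t)(\operatorname{tr}Q_{t-1}-\operatorname{tr}Q_t),$$

and so $\sum_tH_t^2\le6\beta$. By (6), to prove (3) it suffices to show that

$$(y_t-\gamma_t)^2\le C(\ell_t+H_t^2).\tag{9}$$

The left-hand side is at most 4, so we may assume that $\ell_t+H_t^2$ is below a small constant. The function $v\mapsto e^{-\eta v^2}$ is 1-Lipschitz with values in $[0,1]$. Hence, for $z=\pm1$,

$$\left|se^{-\eta s^2(z-r)^2}-e^{-\eta(z-y_t)^2}\right|\le3(1-s)+s\min(1,s|y_t-r|).$$

Take expectations and use (5), (8) and the Schwarz inequality:

$$\left|e^{-\eta g_t(z)}-e^{-\eta(z-y_t)^2}\right|\le C(\sqrt{\ell_t}+H_t).$$

The right-hand side is small and $e^{-\eta(z-y_t)^2}\ge e^{-2}$. We can therefore take logarithms to obtain $|g_t(z)-(z-y_t)^2|\le C(\sqrt{\ell_t}+H_t)$. Substitution into (2) gives (9). ∎

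### 3.3 Arbitrary priors

Now let $P$ be arbitrary. For $A\succeq0$ and $\theta\in\mathbb R^n$, write $\rho=u-\theta$ and

$$F(A,\theta)=-\ln\int e^{-\rho'A\rho/2}P(du).$$

Let $\langle\cdot\rangle$ denote expectation under the normalized measure $e^{F-\rho'A\rho/2}P(du)$, and let $b(A,\theta)=\langle\rho\rangle$. This measure is the posterior after noise-free data generated by $\theta$ with $2\eta\sum x_tx_t'=A$. We call $A$ the *state*. Nature can reach any state by using sufficiently small signals.

The function $F$ is nondecreasing in $A$. For positive definite $A$ the posterior has Gaussian tails, and differentiation gives

$$\frac d{d\tau}F(A+\tau\Delta,\theta)=\tfrac12\langle\rho'\Delta\rho\rangle,\qquad\nabla_\theta F=-Ab,\qquad\frac{\partial b}{\partial\theta}=\langle\rho(A\rho)'\rangle-b(Ab)'-I.\tag{10}$$

If $P$ has a finite first moment, dominated convergence shows that $b$ is continuous for all $A\succeq0$ and that the last two formulas hold there as well.

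**Lemma 2** *Let $\mathcal S$ be a version of $\mathrm{AA}(\eta,P)$ and $M=M_p(\mathcal S)$. Let $\|\theta\|_p\le1$, let $A_0\preceq\dots\preceq A_J$ be positive definite, and put $\Delta_j=A_j-A_{j-1}$. Then*

$$\sum_{j=1}^J\int_0^1\left|\Delta_j^{1/2}b(A_{j-1}+\tau\Delta_j,\theta)\right|^2d\tau\le M.$$

*If $P$ has a finite first moment, the same holds for $\mathcal S=\mathrm{PM}(\eta,P)$, and the matrices may then be singular.*

**Proof** Write $\Delta_j=2\eta\sum_{i=1}^nz_{ji}z_{ji}'$. Nature first reaches $A_0$. For each $j$ in turn she then presents $K$ cycles of the signals $z_{j1}/\sqrt K,\dots,z_{jn}/\sqrt K$, which are permitted when $K$ is large.

In all the states visited from $A_0$ onwards, $\langle|u|^2\rangle$ is bounded uniformly in $K$. Taylor's formula gives, for a signal $x$ and $z=\pm1$,

$$g(z)=1-2z\langle u\rangle\cdot x+O(|x|^2).$$

By (1), $1-2z\gamma\le g(z)$ for both signs, so $\gamma=\langle u\rangle\cdot x+O(|x|^2)$. The loss at the trial is thus $(b\cdot x)^2+O(K^{-3/2})$. For the posterior mean it is exactly $(b\cdot x)^2$.

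As $K\to\infty$, the total loss over these trials tends to $1/(2\eta)\ge1$ times the sum in the statement. This total never exceeds $M$. ∎

We will perturb $\theta$ on a set $S$ of $k$ coordinates. Given $\lambda_0>0$, a *test vector* $\zeta$ vanishes outside $S$ and has independent coordinates in $S$, with density proportional to $\cos^2(\pi\sqrt{\lambda_0}\,z/2)$ on $|z|\le\lambda_0^{-1/2}$. Then $\|\zeta\|_p\le k^{1/p}/\sqrt{\lambda_0}$ and $|\zeta|^2\le k/\lambda_0$. The density has Fisher information $\pi^2\lambda_0$. Integration by parts therefore gives, for any $C^1$ vector field $f$,

$$\Big|\mathbf E\sum_{i\in S}\partial_if_i(\zeta)\Big|\le\pi\sqrt{k\lambda_0\,\mathbf E|f_S(\zeta)|^2},\tag{11}$$

where $f_S$ is the restriction of $f$ to the coordinates in $S$.

**Lemma 3** *Let $\mathcal S$ be a version of $\mathrm{AA}(\eta,P)$ with $M=M_p(\mathcal S)<\infty$. Let $0<\delta<1$, $\|\theta\|_p\le1-\delta$, $|S|=k$ and $\lambda_0\ge k^{2/p}/\delta^2$. Let $A(\tau)$ be diagonal, with entries $\tau\lambda_0$ in $S$ and fixed positive entries elsewhere. Then, with absolute constants,*

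$$ck-CM\le F(A(2),\theta)-F(A(1),\theta)\le C(k+M).$$

**Proof** By Lemma 2, every $\vartheta$ in the unit $L_p$-ball satisfies

$$\lambda_0\int_{1/2}^3|b_S(A(\tau),\vartheta)|^2d\tau\le M.\tag{12}$$

Put $V(\tau,\vartheta)=2\tau\,\partial_\tau F(A(\tau),\vartheta)\ge0$. By (10),

$$V=\tau\lambda_0\langle|\rho_S|^2\rangle=k+\sum_{i\in S}\frac{\partial b_i}{\partial\vartheta_i}+\tau\lambda_0|b_S|^2.$$

Let $\phi$ be a fixed $C^1$ probability density on $\mathbb R$ supported in $[1/2,3]$, and let $\zeta$ be a test vector. The segment from $\theta$ to $\theta+\zeta$ lies in the unit ball. So (11) and (12) give

$$\Big|\int\phi(\tau)\,\mathbf EV(\tau,\theta+\zeta)\,d\tau-k\Big|\le C(\sqrt{kM}+M).$$

We transfer this estimate to the unperturbed point. By (10),

$$\Psi(\tau):=F(A(\tau),\theta+\zeta)-F(A(\tau),\theta)=-\tau\lambda_0\int_0^1\zeta\cdot b(A(\tau),\theta+\alpha\zeta)\,d\alpha.$$

Hence (12) implies $\int_{1/2}^3|\Psi|\,d\tau\le C\sqrt{kM}$. Integration by parts gives

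$$\int\phi(\tau)\big(V(\tau,\theta+\zeta)-V(\tau,\theta)\big)d\tau=-2\int(\tau\phi(\tau))'\,\Psi(\tau)\,d\tau.$$

It follows that

$$\Big|\int\phi(\tau)V(\tau,\theta)\,d\tau-k\Big|\le C(\sqrt{kM}+M)\le\frac k2+CM.$$

The difference to be estimated equals $\int_1^2V(\tau,\theta)\,d\tau/(2\tau)$. For the lower bound take $\phi$ supported in $[1,2]$. For the upper bound take $\phi$ positive on $[1,2]$. ∎

### 3.4 Lower bounds I: Proof of Theorem 2

Let $M=M_p(\mathcal S)$, which we may assume finite. Put $k=\lceil C_0M\rceil$, with $C_0\ge1$ so large that the lower bound in Lemma 3 is at least $ck$. If $k\ge n$, then $M\ge cn$ and we are done. Assume $k<n$.

**Nature's strategy.** Choose $\delta\in(0,1/2)$, depending only on $\eta$, and put $y=(1-\delta)^2$. In case (a) take $\delta$ so small that

$$2\eta(1+y)^2>1;\tag{13}$$

this is possible because $\eta>1/8$. For a large constant $C_1$, set

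$$\theta=(1-\delta,0,\dots,0),\qquad D=\operatorname{diag}(1-\delta,\delta n^{-1/q},\dots,\delta n^{-1/q}),$$

$$T=\left\lceil C_1\left(n+k^{2/p}n^{2/q}\right)\right\rceil,\qquad A_0=\eta TD^2.$$

The constants in (14)–(17) will not depend on $C_1$. We omit the argument $\theta$ of $F$.

Nature first reaches the state $A_0$. Numbering the subsequent trials $1,\dots,T$, she presents $x_t=\varepsilon_{t,1}D\varepsilon_t$, where the vectors $\varepsilon_t\in\{-1,1\}^n$ are chosen below. We have $\|x_t\|_q\le1$, and every response equals $y$. Let $A_t$ be the state after trial $t$. Under the posterior before trial $t$, put

$$\xi=\rho\cdot x_t,\qquad\mu_t=\langle\xi\rangle,\qquad\nu_t=\langle\xi^2\rangle,\qquad\kappa_t=\langle|\xi|^3\rangle.$$

**The growth of $F$.** Partition the coordinates into $\{1\}$, $\lfloor(n-1)/k\rfloor$ blocks of size $k$, and at most one smaller block. For large $C_1$, all diagonal entries of $A_0/2$ are at least $k^{2/p}/\delta^2$. Doubling the entries one block at a time and applying Lemma 3 and the monotonicity of $F$, we find

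$$F(2A_0)-F(A_0)\ge cn,\qquad F(4A_0)-F(A_0/2)\le Cn.\tag{14}$$

In any state $A$ with $A_0\preceq A\preceq4A_0$ it follows that

$$\langle e^{\rho'A_0\rho/4}\rangle=e^{F(A)-F(A-A_0/2)}\le e^{Cn}.$$

By Markov's inequality $\rho'A_0\rho$ has an exponential tail beyond $Cn$. Consequently $\langle|D\rho|^3\rangle\le C(n/T)^{3/2}$.

**The choice of signs.** Draw all the signs independently and uniformly. When $T/n$ exceeds an absolute constant,

$$\tfrac12TI\preceq\sum_t\varepsilon_t\varepsilon_t'\preceq\tfrac32TI$$

with probability at least $1/2$ ([16], Theorem 4.6.1). On this event $2A_0\preceq A_T\preceq4A_0$.

Since $\mathbf E(\varepsilon_t\cdot v)^4\le3|v|^4$ for every fixed $v$, the expectation of $\kappa_t\mathbf 1\{A_{t-1}\preceq4A_0\}$ is at most $C(n/T)^{3/2}$. By Markov's inequality we can fix the signs so that $2A_0\preceq A_T\preceq4A_0$ and

$$\sum_t\kappa_t\le Cn\sqrt{n/T}.\tag{15}$$

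Jensen's inequality gives $F(A_t)-F(A_{t-1})=-\ln\langle e^{-\eta\xi^2}\rangle\le\eta\nu_t$. Hence, by (14),

$$\sum_t\nu_t\ge cn.\tag{16}$$

**The posterior mean is accurate.** Put

$$\mu_t(\tau)=\frac{\langle\xi e^{-\eta\tau\xi^2}\rangle}{\langle e^{-\eta\tau\xi^2}\rangle}=x_t\cdot b(A_{t-1}+2\eta\tau x_tx_t',\theta).$$

For $\tau\in[0,1]$ we have $|\mu_t|\le|\langle\xi e^{-\eta\tau\xi^2}\rangle|+\kappa_t\le|\mu_t(\tau)|+\kappa_t$. Lemma 2 applied to $A_0,\dots,A_T$ gives $2\eta\sum_t\int_0^1\mu_t(\tau)^2d\tau\le M$. Therefore

$$\sum_t|\mu_t|\le C\sqrt{TM}+\sum_t\kappa_t.\tag{17}$$

**The AA must depart from the posterior mean.** For $z=\pm1$ put

$$f_z(v)=\exp\left(\eta(z-y)^2-\eta(z-y-v)^2\right).$$

These functions have bounded derivatives of each order and satisfy $0<f_z\le e^2$, $f_z(0)=1$ and $f_z''(0)=4\eta^2(z-y)^2-2\eta$.

In case (a) let $f=f_{-1}-1$. Then $f''(0)>0$ by (13). Inequality (1) at $z=-1$ says that $\langle f_{-1}(\xi)\rangle\le f_{-1}(\gamma_t-y)$, and so

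$$\langle f(\xi)\rangle\le C|\gamma_t-y|.\tag{18}$$

In case (b) let $f=f_{-1}-f_1$, so that $f''(0)=16\eta^2y>0$. If $\tilde\gamma_t$ is the value of (2) before clipping, then $\langle f_1(\xi)\rangle/\langle f_{-1}(\xi)\rangle=e^{4\eta(\tilde\gamma_t-y)}$. Thus $\langle f(\xi)\rangle\le C\min(1,|\tilde\gamma_t-y|)$. Since $|\gamma_t-y|\ge(1-y)\min(1,|\tilde\gamma_t-y|)$, (18) holds again.

In both cases $f(0)=0$, and Taylor's formula turns (18) into

$$\nu_t\le C\left(|\gamma_t-y|+|\mu_t|+\kappa_t\right).$$

Sum over $t$, using (15)–(17) and $\sum_t|\gamma_t-y|\le\sqrt{TM}$:

$$cn\le C\sqrt{TM}+Cn\sqrt{n/T}.$$

For large $C_1$ the last term is at most half of the left-hand side. Hence

$$n^2\le CTM\le C\left(nM+M^{1+2/p}n^{2/q}\right).$$

Either $M\ge cn$ or $M^{1+2/p}\ge cn^{2/p}$. In both cases $M\ge cn^{2/(2+p)}$. ∎

### 3.5 Proof of Theorem 3

Take the prior proportional to $e^{-\eta a|u|^2}$, with $a=\epsilon/3$. Let $r_t$ be the Ridge Regression prediction and $h_t=x_t'(aI+B_{t-1})^{-1}x_t$. Since $\eta\le1/8$,

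$$g_t(z)\ge\frac{(z-r_t)^2}{1+h_t}+4\ln(1+h_t).$$

As $h/(1+h)\le\ln(1+h)$, the clipped value of $r_t$ always satisfies (1). When $h_t\ge2$, so does every point of $[-1,1]$.

Let $\mathcal S$ use the clipped prediction of $\mathcal S'$ when $h_t\ge2$, and the clipped $r_t$ otherwise. We use the identity

$$\sum_t\frac{(y_t-r_t)^2}{1+h_t}=\min_u\left(L_T(u)+a|u|^2\right)$$

([21], Theorem 1). On noise-free data it shows that the trials with $h_t<2$ cost at most $3a|\theta|^2\le\epsilon$ in total. The other trials cost at most $M_p(\mathcal S')$. ∎

### 3.6 Lower bounds II: Proof of the first inequality in Theorem 4

Let $M=M_1(\mathrm{PM}(\eta,P))<\infty$. We may assume that $n$ is large. Presenting the sign vector of $b$ as a signal shows that

$$|b(A,\theta)|^2\le\|b(A,\theta)\|_1^2\le M\qquad(A\succeq0,\ \|\theta\|_1\le1).\tag{19}$$

**A random state.** Put $\lambda_0=c_0n/\ln n$, with $c_0$ a small constant, and $k=\lfloor\sqrt{\lambda_0}\rfloor$. Partition the coordinates into $J\le2n/k$ blocks $S_j$ of size at most $k$, with coordinate projections $E_j$. Let $\alpha_1,\dots,\alpha_J$ be iid with density $2\sin^2(\pi\alpha)$ on $[0,1]$, and put $W=\sum_je^{\alpha_j}E_j$.

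Take independent standard Gaussian vectors $G_i$, $1\le i\le n/2$, and orthonormalize the vectors $WG_i$ successively to obtain $v_i$. Let $\Pi_t=\sum_{i\le t}v_iv_i'$ and $N_t=I-\Pi_t$. Independently, draw $\lambda$ uniformly from $[\lambda_0,2\lambda_0]$ and $t$ uniformly from $\{0,\dots,\lfloor n/2\rfloor-1\}$. Put $\Pi=\Pi_t$, $N=N_t$ and $A=\lambda\Pi$.

We claim that, for every fixed $\theta$ with $\|\theta\|_1\le1$,

$$\mathbf E|b(A,\theta)|^2\le CM/\lambda_0.\tag{20}$$

For the component $\Pi b$ this is Lemma 2 applied to $\lambda_0\Pi\preceq2\lambda_0\Pi$.

For the component $Nb$, consider the signals $x_i=\sqrt{\lambda/(2\eta)}\,v_i$. Given $W$ and $G_1,\dots,G_{i-1}$, the vector $N_{i-1}WG_i$ is Gaussian with covariance between $N_{i-1}$ and $e^2N_{i-1}$, and $N_{i-1}$ has rank at least $n/2$. Gaussian and $\chi^2$ tail bounds give $\|v_i\|_\infty\le C\sqrt{(\ln n)/n}$ with probability at least $1-n^{-2}$. For small $c_0$ the signal $x_i$ is then permitted.

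If $x_i$ is not permitted, Nature replaces it by many small multiples with the same effect on the state. Put $b^{(i)}=b(\lambda\Pi_{i-1},\theta)$. The terms $(x_i\cdot b^{(i)})^2$ for permitted signals sum to at most $M$. By (19), each of the other terms is at most $nM$. Thus $\mathbf E\sum_i(x_i\cdot b^{(i)})^2\le2M$.

On the other hand, averaging over $G_i$ alone,

$$\mathbf E(v_i\cdot b^{(i)})^2\ge\mathbf E\frac{(G_i\cdot WN_{i-1}b^{(i)})^2}{e^2|G_i|^2}\ge\frac{|N_{i-1}b^{(i)}|^2}{e^2n}.$$

These two estimates complete the proof of (20).

**An identity.** Differentiating the projection gives $\partial\Pi/\partial\alpha_j=NE_j\Pi+\Pi E_jN$. Put $F_j(\theta)=\partial F(A,\theta)/\partial\alpha_j$. By (10),

$$F_j(\theta)=\sum_{i\in S_j}\langle(N\rho)_i(A\rho)_i\rangle=\sum_{i\in S_j}\left(N_{ii}+\frac{\partial(Nb)_i}{\partial\theta_i}+(Nb)_i(Ab)_i\right).\tag{21}$$

The finite first moment justifies the differentiation, since $|A\rho|e^{-\rho'A\rho/2}$ is bounded. It also makes $F_j$ bounded over the states and unit-ball parameters considered here. Because $NA=0$,

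$$\sum_jF_j(0)=0.\tag{22}$$

Let $\zeta$ be an independent test vector for $S_j$ and $\lambda_0$; then $\|\zeta\|_1\le1$. By (11), (20) and (21),

$$\Big|\mathbf EF_j(\zeta)-\mathbf E\sum_{i\in S_j}N_{ii}\Big|\le C(\sqrt{kM}+M).$$

Put $\Psi=F(A,\zeta)-F(A,0)=-\int_0^1\zeta'Ab(A,\tau\zeta)\,d\tau$. By (20), $\mathbf E\Psi^2\le CkM$. The density of $\alpha_j$ has finite Fisher information, so integration by parts in $\alpha_j$ gives

$$|\mathbf EF_j(\zeta)-\mathbf EF_j(0)|\le C\sqrt{kM}.$$

Sum over $j$ and use (22):

$$\frac n2\le\mathbf E\operatorname{tr}N\le C\,\frac nk\left(\sqrt{kM}+M\right).$$

Hence $M\ge ck\ge c\sqrt{n/\ln n}$. ∎

### 3.7 Upper bounds II: Proof of the second inequality in Theorem 4

Use the prior $P_{m,\beta}$ with $m=1+1/\ln n$ and $\beta=(n\ln n)^{m/2}\le e\sqrt{n\ln n}$. In Lemma 1 we have $H_t\le2$ and, on noise-free data, $\sum_t\ell_t\le\beta$. It suffices to bound the loss at trial $t$ by $C\ell_t$.

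In any state $A$ the posterior has density proportional to $e^{-U}$, where $U(u)=\beta\|u\|_m^m+\rho'A\rho/2$. Convexity and integration by parts give $\langle U\rangle-U(\theta)\le\langle\rho\cdot\nabla U\rangle=n$. Hence $\beta\langle\|u\|_m^m\rangle\le n+\beta\le Cn$.

The Brascamp–Lieb inequality [3] states that $\operatorname{Var}(u\cdot x)\le\langle x'(\nabla^2U)^{-1}x\rangle$ for smooth $U$ with positive definite Hessian. Apply it with $(u_i^2+\epsilon)^{m/2}$ in place of $|u_i|^m$, let $\epsilon\to0$, and use Jensen's inequality. For $\|x\|_\infty\le1$ we obtain

$$\operatorname{Var}(u\cdot x)\le\frac{\sum_i\langle|u_i|^{2-m}\rangle}{\beta m(m-1)}\le Cn(\ln n)\beta^{-2/m}=C.$$

The distribution of $u\cdot x$ is log-concave. Its third and fourth absolute central moments are therefore bounded by constant multiples of the corresponding powers of its standard deviation [15], and so by $C$.

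Put $\xi=u\cdot x_t-y_t$ and $\mu=\langle\xi\rangle$, so that the loss is $\mu^2$. Let $\mu(\tau)$ be the mean of $\xi$ after $2\eta\tau x_tx_t'$ has been added to the state. The moment bounds give

$$|\mu'(\tau)|=\eta|\operatorname{Cov}_\tau(\xi,\xi^2)|\le C(1+|\mu(\tau)|).$$

Thus $1+|\mu(\tau)|\ge c(1+|\mu|)$ on $[0,1]$. Since $g_t(y_t)=\int_0^1\langle\xi^2\rangle_\tau\,d\tau$, inequality (7) implies $\mu^2\le C(1+\ell_t)$. This settles the case $\ell_t\ge1$.

If $\ell_t<1$, then $\mu$, and hence $\langle\xi^4\rangle$, is bounded. Given $\sigma$, the variable $\xi$ is Gaussian with mean $d=r-y_t$ and variance $h/(2\eta)$, so $\mathbf E_t(d^4+h^2)\le C$. By the Schwarz inequality and (8),

$$\mu^2=(\mathbf E_td)^2\le\mathbf E_t\left[s\min(1,s^2d^2)\right]\,\mathbf E_t\left[\max(d^2/s,s^{-3})\right]\le C\ell_t.\qquad∎$$

## 4 Review of literature

### 4.1 Competitive on-line regression

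The AAR is due to Vovk [17] and to Azoury and Warmuth [1]. The bounds for Gradient Descent and Exponentiated Gradient are due to Cesa-Bianchi, Long and Warmuth [5] and to Kivinen and Warmuth [13].

Kivinen and Warmuth [14] identified the rate, $1/8$ in our normalization, up to which averaging bounded predictions satisfies (1). The second-derivative calculation behind (13) is theirs; Theorem 2 shows that no prior escapes its consequences. Zhdanov and Vovk [21] proved both a dimension-free bound and a logarithmic bound with coefficient 4 for clipped Ridge Regression. Theorem 3 is a short consequence of their argument.

Non-Gaussian priors have been analysed by, among others, Gerchinovitz [8] and Huggins and Tenenbaum [11]. These analyses bound the cumulative loss of the generalized predictions, and (4) is of the same familiar type. Van der Hoeven, van Erven and Kotłowski [10] represent Gradient Descent and Exponentiated Gradient as posterior means for *linearized* losses. Theorem 4 shows that, at a fixed rate $\eta\le1/2$, no posterior mean for the actual losses has the guarantee of Exponentiated Gradient.

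### 4.2 Lower bounds for classes of algorithms

The closest earlier lower bounds concern kernel methods and rotation-invariant algorithms (Warmuth and Vishwanathan [19], Warmuth et al [18]). They apply to spherically symmetric priors, but not to priors designed to exploit the coordinate system.

In batch regression, Castillo et al [4] showed that the Laplace posterior contracts suboptimally, and Dalalyan et al [6] showed that lowering the temperature recovers the risk bounds of the lasso. We know of no earlier result that settles Vovk's suggestion for all priors.

### 4.3 Techniques

Integration by parts against a $\cos^2$ density is familiar from the van Trees inequality [9]. The symmetrization behind (6) is close to an argument in [4]. Monotonicity in the scales of a Gaussian mixture has been used to prove geometric inequalities by Eskenazis, Nayar and Tkocz [7] and by Barthe and Klartag [2].

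## 5 Discussion

For $1/8<\eta\le1/2$, Theorems 1 and 2 give the order of the best noise-free loss that a choice of prior can achieve. A suitably scaled Gaussian prior is already optimal for $p=2$, and a Laplace prior is optimal for $p=1$. Neither matches the corresponding gradient algorithm.

The lower bounds concern one fixed prior on the unclipped linear functions and one fixed learning rate. They place no limit on the number of trials, and Lemma 2 uses this freedom. They do not prevent one from running the AA on top of the AAR, Gradient Descent and Exponentiated Gradient, which is the second mode of application in [17], Remark 5. That combines the three loss bounds at an additive cost of $2\ln3$. Our results thus separate the two modes of application by a polynomial factor in the dimension.

Theorem 4 leaves a factor of $\ln n$ between its two bounds. We also do not know whether its lower bound survives clipping, since (19) uses the unclipped prediction.
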